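# Optimal confidence regions for the Argmin-set in step-function regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the best $L_2$-approximation of a regression function by a step function with $k$ jumps. We construct a random set which contains all minimizing parameters with prescribed probability, for every sample size $n$ and every distribution with bounded response. For fixed $k$ and non-degenerate distributions it is the smallest such set up to a factor $\log^2 n$ in the sample size, however the regression function behaves at the split points. For growing $k$ and a smooth increasing regression function we determine the smallest possible width up to a factor $n^{o(1)}$, and show that our set attains it. This width is $kn^{-1/3}$ up to $k=n^{1/6}$ and $k^{5/7}n^{-2/7}$ afterwards, until it jumps to order one at $k\asymp(n/\log n)^{1/3}$. In the middle range, regions which compare empirical risks are too wide by a power of $n$.

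## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with distribution $P$ on $[0,1]^2$ and regression function $m$. Put $K=k+1$. For $\theta=(t,a)$ with $0=t_0\le t_1\le\dots\le t_k\le t_K=1$ and $a\in[0,1]^K$, let $g_\theta$ be equal to $a_j$ on the cell $(t_{j-1},t_j]$, where $0$ belongs to the first cell. The best decision trees with $K$ leaves are given by
$$A(P):=\operatorname{Argmin}S_P,\qquad S_P(\theta):=\mathbb E_P\big[(Y-g_\theta(X))^2\big].\tag{1}$$
We ask how precisely the data can locate this set.

The problem goes back to Bühlmann and Yu (2002) [4] and Banerjee and McKeague (2007) [2]. For $k=1$ and smooth $m$, the minimizer of the empirical criterion $S_n$ converges at rate $n^{-1/3}$, and [2] derives confidence sets from this. If $m$ jumps at the split point, the rate is $n^{-1}$ and the limit is a set of minimizers of a compound Poisson process. See Seijo and Sen (2011) [21] and, for several jumps, Grønneberg, Hermansen and Hjort (2026) [12].

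Ferger and Rosar (2025) [9] prove an Argmin-theorem for finitely many processes with non-unique limit minimizers. It yields an asymptotic confidence rectangle for all $2k+1$ parameters in (1). There $k$ is fixed, $A(P)$ is a singleton, $m$ jumps at every split point, and the critical values depend on $P$.

In practice one knows none of this. We therefore call a region $R_n$ *honest* at level $1-\rho$ if
$$Q^n(\theta\in R_n)\ge1-\rho\quad\text{for every distribution $Q$ on $[0,1]^2$ and every }\theta\in A(Q).\tag{2}$$
Some restriction on the tails of $Y$ is unavoidable, confer Bahadur and Savage (1956) [1].

The regions of Frick, Munk and Sieling (2014) [10] and of Hidalgo, Lee and Seo (2019) [13] are robust within correctly specified models. General methods for (2) are due to Vogel (2008) [23], Park, Balakrishnan and Wasserman (2023) [19] and, closest to our problem, Takatsu and Kuchibhotla (2025) [22]. They compare values of an empirical criterion. In particular, the region of [22] contains
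$$\{\theta:S_n(\theta)\le S_n(\tilde\theta)\},\tag{3}$$
where $\tilde\theta$ is computed from an independent sample. Its diameter adapts to the overall rate of convergence under curvature and entropy conditions. For growing $k$ there are risk bounds for estimating $m$, confer Boysen et al. (2009) [3] and Gao, Han and Zhang (2020) [11]. We know of no result on the optimal size of a confidence region for (1) in that situation.

In this paper we construct a region $C_n$, which needs no information about the distribution, with
$$Q^n\big(A(Q)\subseteq C_n\big)\ge1-\rho\quad\text{for all }Q,\ k\text{ and }n\ge4.\tag{4}$$
For fixed $k$, Theorem 2 shows that $C_n$ consists only of points which no honest region can exclude with $o(n/\log^2n)$ observations. Neither smoothness of $m$ nor uniqueness of the minimizer is needed. Each coordinate is located at its own rate, even if jumps and smooth crossings occur together (Corollary 3).

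Our main result, Theorem 5, gives the dependence on $k$. Define the *width*
$$W(R):=\sup\{|t_j-t_j'|:\ \theta,\theta'\in R,\ 1\le j\le k\}.$$
If $m$ is smooth and increasing, then the smallest width of an honest region is, up to a factor $n^{o(1)}$,
$$\begin{cases}k\,n^{-1/3},&k_0\le k\le n^{1/6},\\ k^{5/7}n^{-2/7},&n^{1/6}\le k\le c_*(n/\log n)^{1/3},\\ 1,&k\ge C_*(n/\log n)^{1/3}.\end{cases}\tag{5}$$
It is attained by $C_n$. The second transition is discontinuous, from about $n^{-1/21}$ to order one. By Proposition 7 the set (3) still reaches to distance $kn^{-1/3}$ in the middle range, so comparing risks cannot attain (5).

The middle exponent arises as follows. Shifting the split points by $H\ge1$ cells raises the risk by about $H^2/k^4$. At the same cost, each of $H$ blocks of cells may or may not be shifted by a further half cell. A perturbation of $m$ with $H$ free signs is undetectable up to norm $H^{1/4}n^{-1/2}$, and it favours the matching tree by $1/k$ times this norm. Balancing gives $H/k=k^{5/7}n^{-2/7}$. For the upper bound we fold the $x$-axis along a pilot partition and apply quadratic tests to the folded data.

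Several ingredients are classical:

- tests on all intervals, as in Davies and Kovac (2001) [6] and in [10];
- estimating the squared distance to a pilot, as in Li (1989) [15] and Robins and van der Vaart (2006) [20];
- the modulus of continuity of Donoho and Liu (1991) [8], used locally as in Cai, Low and Xia (2013) [5];
- priors with random signs, confer Ingster and Suslina (2003) [14].

Viewing a partition as an elastic curve in a potential was suggested by the model of Otto, Palmieri and Wagner (2025) [17] and Dembin, Elboim and Peled (2025) [7], though we use none of their results.

We do not claim that $C_n$ can be computed efficiently. For fixed $k$ it loses logarithmic factors which [9] and [22] avoid under their assumptions.

## 2. Honest confidence regions for the Argmin-set

Let $P_n$ be the empirical measure, write $Q(I)$ for $Q(X\in I)$, and put
$$\lambda:=n^{-1}\log\big(32(n+1)^3/\rho\big).$$
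A candidate distribution $Q$ has to pass two tests. The first one requires that
$$\big|(P_n-Q)(Y^i\mathbf 1_I(X))\big|\le\sqrt{2\lambda Q(I)}+3\lambda\quad\text{for all intervals $I$ and }i\in\{0,1\}.\tag{6}$$

For the second test let $\mathbb L:=L_2([0,1];\mathbb R^2)$. Divide $[0,1]$ into $N=\lceil1/\lambda\rceil$ equal intervals, and let $G(x)$ be the one containing $x$. Put
$$\Phi(x,y):=(1,y)\,N\mathbf 1_{G(x)}\in\mathbb L,\qquad \nu_Q:=\mathbb E_Q\Phi(X,Y).$$

*Pilots.* Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $\hat c_i$ be the mean of $(1,Y)e_i(X)$ over the first $\lfloor n/2\rfloor$ observations. For $J=1,2,4,\dots\le n$ put
$$\nu_J=(f_J,f_Jm_J):=\sum_{i\le J}\hat c_ie_i .$$
Suppose that $f_J>0$ and that $m_J$ has a unique best approximation with $k$ jumps in $L_2(f_J\,dx)$, with split points $0<t^J_1<\dots<t^J_k<1$. Then $\varphi_J$ is the piecewise linear function with $\varphi_J(t_j^J)=j$ for $0\le j\le K$. Otherwise $\varphi_J(x):=Kx$.

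*Folding.* Write $\varphi_J(x)$ as the sum of an integer, the *index*, and a *phase* in $(0,1]$. Let $H,\delta\in\{2^l:l\in\mathbb Z\}$ satisfy $n^{-2}\le\delta\le H\wedge1$ and $H\le n$. Group the indices into blocks of $b$ consecutive integers, where $b$ is the largest power of two not exceeding $\max(1,K\delta/H)$. Cut $(0,1]$ into bins at those multiples of $\delta$ which lie within distance $H$ of $0$ or $1$. Let $V_{J,H,\delta}\subseteq\mathbb L$ consist of the functions which depend only on block and bin. These spaces increase as $\delta$ decreases, and
$$\dim V_{J,H,\delta}\le C\,H(H\wedge1)\,\delta^{-2}.$$
The number $T$ of triples $(J,H,\delta)$ is of order $\log^3n$.

Let $\Pi$ be the orthogonal projection onto $V_{J,H,\delta}$. Let $U$ be the average of
$$\big\langle\Pi(\Phi(X_i,Y_i)-\nu_J),\ \Pi(\Phi(X_l,Y_l)-\nu_J)\big\rangle$$
over all pairs $i\ne l$ of the remaining observations. Let $\operatorname{sd}_Q(U)$ be its standard deviation when these observations have law $Q$ and the pilot is fixed. The second test requires that
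$$\|\Pi(\nu_Q-\nu_J)\|^2\le U+\sqrt{2T/\rho}\;\operatorname{sd}_Q(U)\quad\text{for all triples }(J,H,\delta).\tag{7}$$

Our region is
$$C_n:=\bigcup\{A(Q):Q\text{ satisfies (6) and (7)}\}.$$
All assertions about $C_n$ will be shown to hold on measurable events of the stated probability.

**Proposition 1.** *The region $C_n$ satisfies (4). Moreover, the true distribution violates (6) with probability at most $\rho/(2n+2)$.*

*Proof.* Let $Q$ be the true distribution. At most $4(n+1)^2$ intervals have their endpoints among $0$, $1$ and the $i/n$-quantiles of $X$. By Bernstein's inequality, with probability at least $1-16(n+1)^2e^{-n\lambda}$ they all satisfy (6) with $2\lambda/3$ in place of $3\lambda$. Every interval lies between two of them whose masses differ by at most $2/n$. Since $n\lambda\ge4$, (6) follows.

Given the pilot, the left side of (7) is the expectation of $U$. By Chebyshev's inequality, (7) therefore fails with probability at most $\rho/2$. ∎

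The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $P$ and $\rho$, and in this section also on $k$. If both $P$ and $Q$ satisfy (6), then $Q(I)\lesssim P(I)+\lambda$, and hence
$$\big|(Q-P)(Y^i\mathbf 1_I(X))\big|\lesssim\sqrt{\lambda P(I)}+\lambda .\tag{8}$$

Let $F$ be the distribution function of $X$ and $\sigma^2(x)$ the conditional variance of $Y$ under $P$. Norms of real functions are those of $L_2(F)$. From now on we assume that **$F$ is continuous and $\sigma^2\ge\sigma_0^2>0$**. For $|h|\le\sigma_0^2$ the distribution
$$dP_h:=\Big(1+\frac{h(x)(y-m(x))}{\sigma^2(x)}\Big)\,dP\tag{9}$$
has the same design as $P$ and regression function $m+h$. With the Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ put
$$A_\eta(P):=\bigcup\{A(Q):d_H^2(P,Q)\le\eta\}.$$

**Theorem 2.** *Let $k$ be fixed, and suppose that $m$ is not $F$-a.e. a step function with fewer than $k$ jumps.*

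*(i) There is a constant $C$ such that $P^n\big(C_n\subseteq A_{C\log^2n/n}(P)\big)\to1$.*

*(ii) Every honest region $R_{n'}$ based on $n'$ observations satisfies $P^{n'}(\theta\in R_{n'})\ge1-\rho-\sqrt{n'\eta}$ for every $\theta\in A_\eta(P)$.*

*Proof.* Part (ii) holds because $P^{n'}$ and $Q^{n'}$ have total variation distance at most $\sqrt{n'}\,d_H(P,Q)$.

For (i), let $P$ and $Q$ satisfy (6), and let $\theta=(t,a)\in A(Q)$. Put $g=g_\theta$ and $\varepsilon=\sqrt\lambda$. We construct $Q'$ with $\theta\in A(Q')$ and $d_H^2(P,Q')\lesssim\varepsilon^2\log(1/\varepsilon)$.

For $\theta'=(t',a')$ put $d=\max_j|F(t_j')-F(t_j)|$. The difference of the losses at $\theta'$ and $\theta$ is a combination of $O(k)$ functions $Y^i\mathbf 1_I$. In each term either the coefficient is $O(|a'-a|)$, or it is bounded and $P(I)\le d$. Since $S_Q(\theta')\ge S_Q(\theta)$, (8) gives
$$S_P(\theta)-S_P(\theta')\lesssim\varepsilon\big(\sqrt d+|a'-a|\big)+\varepsilon^2.\tag{10}$$

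A best approximation with $k-1$ jumps exists by compactness. It differs from $m$, so one more split lowers its risk. Hence there is $c_0>0$ such that every parameter with risk at most $\min S_P+c_0$ is *non-degenerate*: its cells have mass at least $c_0$, and adjacent levels differ by at least $c_0$. By (10) this applies to $\theta$ for large $n$.

*Construction of $Q'$.* Let $r(x)=\min_j|F(x)-F(t_j)|$. Put $s(x)=1$ if $g(x)$ exceeds the level on the other side of the split point attaining this minimum, and $s(x)=-1$ otherwise. Let $L,M\ge1$ be constants chosen below, and put
$$d_0=(2L\varepsilon/\sigma_0^2)^2,\qquad Z=\{r\le d_0\}.$$
Under $Q'$ the design is $F$. On $Z$ we set $Y=(1+s(X))/2$. Off $Z$ we use the conditional law (9) with
$$h=M\varepsilon(g-m)+L\varepsilon\,s\,r^{-1/2}+\beta .$$
Here $\beta$ is constant on each cell, and is chosen so that the cell means of $Y$ under $Q'$ are exactly the $a_j$.

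The $a_j$ are the cell means under $Q$, so they differ from those under $P$ by $O(\varepsilon)$. Also $\int r^{-1/2}dF\lesssim1$. Thus for large $n$ we have $|\beta|\lesssim L\varepsilon$ and $|h|\le\sigma_0^2$ off $Z$. Moreover
$$d_H^2(P,Q')\le2P(Z)+\int_{Z^c}h^2\sigma^{-2}dF=O\big(\varepsilon^2\log(1/\varepsilon)\big).$$

*Minimality of $\theta$.* Put $\beta=0$ on $Z$, and write the regression function of $Q'$ as $m+M\varepsilon(g-m)+h_0+\beta$. Then $h_0$ has the sign of $s$. Off $Z$ we have $|h_0|=L\varepsilon r^{-1/2}$. On $Z$ we have $\sigma_0^2/2\le|h_0|\le2$, because $m(1-m)\ge\sigma_0^2$.

Let $\theta'\in A(Q')$ and $g'=g_{\theta'}$. For large $n$ this parameter is non-degenerate as well. Both $a$ and $a'$ are cell means under $Q'$, so $|a'-a|\lesssim d$. Expanding the squares yields
$$S_{Q'}(\theta')-S_{Q'}(\theta)=(1-M\varepsilon)\big(S_P(\theta')-S_P(\theta)\big)+M\varepsilon\|g'-g\|^2-2\int(h_0+\beta)(g'-g)\,dF.\tag{11}$$

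Suppose first that $d_0<d<d_1$, where $d_1<c_0/2$. Between $t_j$ and $t_j'$ the function $g_{(t',a)}-g$ has sign $-s$ and modulus at least $c_0$, and there $|h_0|\ge L\varepsilon/\sqrt d$. Elsewhere this function vanishes. Together with (10), this shows that (11) is at least
$$2c_0L\varepsilon\sqrt d-C\varepsilon\sqrt d-CL\varepsilon d,$$
where $C$ does not depend on $L$ or $M$. We choose $L$ large and $d_1$ small, so that this is positive.

Suppose next that $d\ge d_1$. By compactness of the set of non-degenerate parameters, $\|g'-g\|^2\ge c_1>0$. So (11) is at least $(c_1M-CL)\varepsilon$, which is positive for large $M$.

Both cases contradict $\theta'\in A(Q')$, and hence $d\le d_0$. Then all points which change their cell lie in $Z$. There $Y$ is closer to the level $a'_j$ of the old cell than to that of the new one. Consequently
$$S_{Q'}(t',a')\ge S_{Q'}(t,a')\ge S_{Q'}(t,a),$$
that is, $\theta\in A(Q')$. ∎

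The inequality (10) also gives explicit rates. Below, $\gamma_j=0$ describes a jump as in [9], and $\gamma_j=1$ a smooth crossing as in [2].

**Corollary 3.** *Let $k$ be fixed, and let $X$ have a density bounded away from $0$ and $\infty$. Suppose that $S_P(\theta)-S_P(\theta_0)\ge c|\theta-\theta_0|^2$ for all $\theta$, where $\theta_0=(\tau,\alpha)$. Suppose also that near $\tau_j$*
$$(\alpha_{j+1}-\alpha_j)\operatorname{sign}(x-\tau_j)\Big(m(x)-\frac{\alpha_j+\alpha_{j+1}}2\Big)\ge c\,|x-\tau_j|^{\gamma_j},\qquad0\le\gamma_j\le1 .$$
*Put $r_j=\lambda^{1/(1+2\gamma_j)}$ and $r_0=r_K=0$. Then with probability tending to one, all $(t,a)\in C_n$ satisfy*
$$|t_j-\tau_j|\lesssim r_j,\qquad|a_j-\alpha_j|\lesssim\sqrt\lambda+r_{j-1}+r_j .$$

*Proof.* Taking $\theta'=\theta_0$ in (10) gives $|\theta-\theta_0|\lesssim\varepsilon^{2/3}$. Now let $\theta'$ arise from $\theta$ by replacing only $t_j$ with $\tau_j$. Then (10) gives
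$$d^{1+\gamma_j}\lesssim\varepsilon^{2/3}d+\varepsilon\sqrt d+\varepsilon^2\lesssim\varepsilon\sqrt d+\varepsilon^2,$$
so that $d\lesssim r_j$. The bound for the cell means $a_j$ follows from (8). ∎

For growing $k$, single alternatives no longer give the right lower bound. We use the standard extension to mixtures.

**Proposition 4.** *Let $(\tau,\alpha)\in A(P)$, and let $h$ be drawn at random from finitely many functions with $|h|\le\sigma_0^2$. Suppose that $A(P_h)$ always contains a point with $\max_j|t_j-\tau_j|\ge w$. If $h'$ is an independent copy of $h$, then every honest region satisfies*
$$P^n\big(W(R_n)\ge w\big)\ge1-2\rho-\sqrt{\Xi-1},\qquad\Xi:=\mathbb E\exp\Big(n\int hh'\sigma^{-2}\,dF\Big).$$

*Proof.* Under the mixture of the $P_h^n$, the region contains one of these finitely many points with probability at least $1-\rho$. Under $P^n$ it contains $(\tau,\alpha)$ with probability at least $1-\rho$. The $\chi^2$-divergence of the mixture from $P^n$ equals $\mathbb E(1+\int hh'\sigma^{-2}dF)^n-1\le\Xi-1$, and its square root bounds the total variation distance. ∎

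## 3. Application to trees with many leaves

Now $k=k_n$ may grow, and no constant depends on $k$. We assume:

**(S)** $X$ has a density $f$. The functions $f$ and $m$ are infinitely differentiable on $[0,1]$, with $f>0$, $m'>0$ and $\sigma^2\ge\sigma_0^2>0$.

As in quantization theory, confer Panter and Dite (1951) [18], put
$$\Lambda(x):=c_P^{-1}\int_0^x(m'^2f)^{1/3},\qquad c_P:=\int_0^1(m'^2f)^{1/3}.$$
For a partition $t$ let $u_j=K\Lambda(t_j)$ and $\Delta_j=u_j-u_{j-1}$. Let $g_t$ be the step function whose levels are the cell means of $m$.

By Lemma 8 in the appendix, for $k\ge k_0$ the best approximation $g_0$ is unique. Its split points $\tau_j$ have spacings $\Delta_j^0=1+O(1/K)$. Every step function $g$ with partition $t$ has excess risk
$$\mathcal E(g):=\|g-m\|^2-\|g_0-m\|^2\asymp K^{-3}\sum_j(1+\Delta_j)(\Delta_j-\Delta_j^0)^2+\|g-g_t\|^2.\tag{12}$$

**Theorem 5.** *Assume (S), and put $w_{n,k}:=\min\{kn^{-1/3},\,k^{5/7}n^{-2/7}\}$. There are positive constants $k_0,c_*,C_*$ such that the following holds for every sequence $k=k_n\ge k_0$.*

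*(i) If $k\le c_*(n/\log n)^{1/3}$, then for every $\varepsilon>0$*
$$P^n\big(W(C_n)\le n^\varepsilon w_{n,k}\big)\to1 .$$
*If $f$ and $m$ are analytic on $[0,1]$, then $n^\varepsilon$ can be replaced by $\log^2n$.*

*(ii) If $k\le n^{1/3}$, then for every $\eta>0$ there is $c>0$ such that all honest regions satisfy*
$$\liminf_{n\to\infty}P^n\big(W(R_n)\ge c\,w_{n,k}\big)\ge1-2\rho-\eta .$$

*(iii) If $k\ge C_*(n/\log n)^{1/3}$, then there is $c>0$ such that all honest regions satisfy*
$$\liminf_{n\to\infty}P^n\big(W(R_n)\ge c\big)\ge1-2\rho .$$

*Proof of (i).* We may take $\varepsilon$ small. Choose $J\asymp n^\varepsilon$ and $\ell=n^{2\varepsilon}$. In the analytic case choose $J\asymp\log^2n$ and $\ell=\log^3n$.

The Legendre series of $(f,fm)$ converges in every $C^s$-norm faster than any power of $J$, and geometrically in the analytic case. The stochastic error of $\nu_J$ has expected squared norm $O(J/n)$. The $C^s$-norm of a polynomial of degree $J$ is at most $C_sJ^{2s+1}$ times its $L_2$-norm. Therefore the following statements hold with probability tending to one:

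- $\|\nu_P-\nu_J\|^2\le\ell/n$ and $\sup|m_J-m|\le1/K$;
- Lemmas 8 and 10 apply to $(f_J,m_J)$, with constants depending only on $P$;
- $P$ satisfies (6);
- $U\le\|\Pi(\nu_P-\nu_J)\|^2+\sqrt T\operatorname{sd}_P(U)$ for all $O(\log^2n)$ pairs $(H,\delta)$.

The last statement is Chebyshev's inequality. We work on this event. Let $Q$ satisfy (6) and (7).

By (8), every grid interval has $Q$-mass $O(1/N)$. So $\|\nu_Q\|\lesssim1$, and the covariance operator $\Sigma$ of $\Pi\Phi$ under $Q$ has norm $O(1)$. With $\xi=\Pi(\nu_Q-\nu_J)$ and $V=V_{J,H,\delta}$, the Hoeffding decomposition gives
$$\operatorname{sd}_Q(U)^2\lesssim\frac{\langle\Sigma\xi,\xi\rangle}n+\frac{\operatorname{tr}\Sigma^2}{n^2}\lesssim\frac{\|\xi\|^2}n+\frac{\dim V}{n^2}.$$
The same bound holds for $P$. Since $T\lesssim\ell$, solving (7) for $\|\xi\|$ yields
$$\|\Pi(\nu_Q-\nu_J)\|\lesssim\sqrt{\ell/n}\,(\dim V)^{1/4}\lesssim\sqrt{\frac{\ell}{n\delta}}\,\min\{H^{1/2},H^{1/4}\}.\tag{13}$$

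Let $\theta=(t,a)\in A(Q)$ and $g=g_\theta$. For small $c_*$, Lemma 9 gives $|g-m|\lesssim1/K$, and hence $|g-m_J|\lesssim1/K$. Let $g_J$ be the best approximation for the pilot and $\mathcal E_J$ the pilot's excess risk. Put
$$\psi:=\big(g^2-g_J^2,\,-2(g-g_J)\big)\in\mathbb L .$$
The total variation of $\psi$ is $O(1)$. So averaging $\psi$ over the grid intervals changes its $Q$-integrals by $O(\lambda)$, and
$$0\ge S_Q(g)-S_Q(g_J)=\mathcal E_J(g)+\langle\nu_Q-\nu_J,\psi\rangle+O(\lambda).\tag{14}$$

With the constant $c_2$ of Lemma 10, let $H\ge1/n$ be the smallest power of two such that $\mathcal E_J(g)\le c_2H^2/K^4$. Then $H\lesssim K$. Write $\Pi_\delta$ for the projection onto $V_{J,H,\delta}$. Lemma 10 states that
$$\max_j|t_j-t_j^J|\lesssim\frac HK,\qquad\|\psi\|\lesssim\frac{\sqrt{H\wedge1}}K,\qquad\|\psi-\Pi_\delta\psi\|\lesssim\frac{\sqrt\delta}K .$$
Decompose $\psi$ into $\Pi_{H\wedge1}\psi$, the $O(\log n)$ differences $(\Pi_\delta-\Pi_{2\delta})\psi$, and a remainder of norm $O(1/n)$. Apply (13) to every term except the remainder. The powers of $\delta$ cancel. Unless $H<2/n$, we thus obtain from (14) that
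$$\frac{H^2}{K^4}\lesssim\mathcal E_J(g)\lesssim\frac{\sqrt\ell\,\log n}{K\sqrt n}\min\{H^{1/2},H^{1/4}\}+\lambda .$$
Since $K\sqrt\lambda\lesssim w_{n,k}$, in either case
$$H/K\lesssim(\sqrt\ell\,\log n)^{2/3}\,w_{n,k}.$$
The centre $t^J$ does not depend on $Q$ or $\theta$, so (i) follows.

*Proof of (ii).* We use the coordinate $z=K\Lambda(x)\in[0,K]$ and the measure $q(z)\,dz=K\,dF$. We also multiply all regression and step functions by $Kc_P^{-3/2}$. Squared norms and $\mathcal E$ are thereby multiplied by $(K/c_P)^3$. The function $m$ becomes a function $\mu$ with $\mu'^2q=1$. The density $q\asymp1$ has Lipschitz constant $O(1/K)$.

*Step 1: $K^6/n$ is bounded.* Let $H=\gamma\min\{1,K^2n^{-1/3}\}$ with $\gamma$ small. Move the $j$-th split point of $g_0$ to the right by $H\min(j,K-j)/K$. Let $g_1$ be the best step function on the new partition. By (12), $\mathcal E(g_1)\asymp H^2/K$.

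For $K/4\le j\le3K/4$, place a triangular bump of height one on the interval swept by the $j$-th split point. Let $\zeta$ be the sum of these bumps. On their supports $g_0-g_1\asymp1$, so
$$\langle\zeta,g_0-g_1\rangle\asymp\|\zeta\|^2\asymp KH .$$
Put $h=-\kappa\zeta$, where $\kappa\asymp H/K^2$ is determined by $\langle h,g_1-g_0\rangle=\mathcal E(g_1)$.

Let $g$ be a best approximation of $\mu+h$, with partition $t$. Comparing it with $g_1$ gives $2\langle h,g-g_0\rangle\ge\mathcal E(g_1)$. By the Cauchy–Schwarz inequality, $\|g-g_0\|^2\gtrsim KH$. Since $\|g-g_t\|\le\|h\|$ and $\kappa$ is small, also $\|g_t-g_0\|^2\gtrsim KH$.

On the other hand, if no split point moves by more than $H'\le1/4$, then $\|g_t-g_0\|^2\lesssim KH'$. So some split point moves by at least a constant times $H$, which is of order $H/K$ in the original coordinate. Finally,
$$\log\Xi\lesssim nK^{-3}\|h\|^2\asymp nH^3/K^6\le\gamma^3 .$$
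Proposition 4 now proves (ii) in every range $K^6/n\le M_0$.

*Step 2: the prior for $K^6/n>M_0$.* We choose first a small constant $\varepsilon$, then a small $\gamma$, and then $M_0$ so large that
$$H:=\gamma(K^6/n)^{2/7}\ge1/\varepsilon .$$
Notice that $H\lesssim K^{6/7}=o(K)$. The implicit constants below do not depend on $\varepsilon$ or $\gamma$.

Divide $[0,K]$ into $B=\lceil\varepsilon H\rceil$ equal blocks. The *plateau* of a block is what remains after removing a piece of length $\varepsilon^2K/B$ at either end. For $\omega\in\{-1,1\}^B$ define a continuous function $s_\omega$ as follows. It vanishes at the ends of the blocks, equals $(1-\omega_i)/4$ on the $i$-th plateau, and is linear in between. Put
$$\varphi(z)=\varphi_\omega(z):=z-\frac HK\min(z,K-z)-s_\omega(z).\tag{15}$$
Then $\varphi$ is an increasing bijection of $[0,K]$, with
$$\sup|\varphi'-1|=o(1),\qquad\int|\varphi'-1|\,dz\lesssim H,\qquad\int(\varphi'-1)^2dz\lesssim H^2/K .$$

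Let $\chi(z)$ be the distance from $z$ to the complement of the plateaus, truncated at one. Define
$$h_\omega:=\kappa\,\chi\,q^{-1/2}\sin(2\pi\varphi_\omega),\qquad\kappa:=\frac{H^2}{\varepsilon^2K^2}.$$
A shift by $1/2$ changes the sign of the sine. Hence $h_\omega=\sum_i\omega_ih_i$, with fixed functions $h_i$ of disjoint supports and $\|h_i\|^2\le\kappa^2K/B$. For independent fair signs, the bound $\cosh x\le e^{x^2/2}$ gives
$$\log\Xi\lesssim B\Big(\frac{n\kappa^2}{K^2B}\Big)^2\lesssim\frac{n^2H^7}{\varepsilon^9K^{12}}=\frac{\gamma^7}{\varepsilon^9}.\tag{16}$$

*Step 3: the minimizers follow $\varphi$.* For a partition $u$ put
$$D=\sum_j(\Delta_j-1)^2,\qquad M=\sum_{j=0}^{K-1}\big(1-\chi(u_j)\cos2\pi\varphi(u_j)\big).$$
With optimal levels, its squared distance from $\mu+h_\omega$ equals
$$\text{const}+\mathcal E(g_t)+2\langle\mu-g_t,h_\omega\rangle+O(\kappa^2K).$$

On a cell $I_j$ with $\Delta_j\le2$, the function $(\mu-g_t)\sqrt q$ equals $z$ minus the midpoint of $I_j$, up to $O(1/K)$. On longer cells it is $O(\Delta_j)$. Moreover,
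$$\int_0^1\big(y-\tfrac12\big)\sin2\pi(y+p)\,dy=-\frac{\cos2\pi p}{2\pi}.$$
So the cell $I_j$ contributes to the inner product
$$-\frac\kappa{2\pi}\chi(u_{j-1})\cos2\pi\varphi(u_{j-1})+\kappa\,O\Big(|\Delta_j-1|+|\Delta_j-1|^2+\frac1K+\int_{I_j}\big(|\varphi'-1|+|\chi'|\big)\Big).$$
Up to an additive constant, the squared distance is therefore
$$\mathcal E(g_t)+\frac\kappa\pi M+O\big(\kappa(\sqrt{KD}+D+H)+\kappa^2K\big).\tag{17}$$
Since $H=o(K)$, the error term is $o(D+H^2/K)$.

The partition $u_j=\varphi^{-1}(j)$ has $D\lesssim H^2/K$ and $M\lesssim\varepsilon^2K$. By (12), its value of (17) is $O(H^2/K)$. For every partition, (12) gives $\mathcal E(g_t)\ge cD-C/K$. Hence a minimizing partition satisfies
$$D\lesssim H^2/K,\qquad M\lesssim\varepsilon^2K .$$

For such a partition put $p_j=\varphi(u_j)-j$, so that $p_0=0$. The bound on $M$ gives
$$\sum_j\operatorname{dist}(p_j,\mathbb Z)^2\lesssim\varepsilon^2K .$$
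Further, $p_j-p_{j-1}=\Delta_j-1+\int_{I_j}(\varphi'-1)$. For $\Delta_j\le2$ we apply the Cauchy–Schwarz inequality to the integral. For $\Delta_j>2$ its modulus is at most $2(\Delta_j-1)$. It follows that
$$\sum_j(p_j-p_{j-1})^2\lesssim H^2/K .$$

We combine these two bounds by the device of Modica and Mortola, confer Modica (1987) [16]. With $\Psi(p)=\int_0^p\operatorname{dist}(y,\mathbb Z)\,dy$,
$$|\Psi(p_j)|\le\sum_i|p_i-p_{i-1}|\big(\operatorname{dist}(p_{i-1},\mathbb Z)+|p_i-p_{i-1}|\big)\lesssim\varepsilon H+\frac{H^2}K .$$
Since $|\Psi(p)|\ge|p|/4-1$ and $\varepsilon H\ge1$, we get $|p_j|\lesssim\varepsilon H$.

Take $j=\lfloor K/2\rfloor$. By (15), $u_j-j=O(H)=o(K)$. Using (15) once more, $u_j-j\ge H/3-C\varepsilon H$. The unperturbed split point is at $j+O(1)$. For small $\varepsilon$ the split point has therefore moved by at least $H/4$. As $H/K\asymp\gamma\,w_{n,k}$, Proposition 4 and (16) complete the proof of (ii).

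*Proof of (iii).* We return to the original units. Let $x_0=\Lambda^{-1}(1/4)$, and divide $[0,x_0]$ into $K$ equal windows. Let $L$ be a large constant. The middle half of each window contains of order $K^2/L$ disjoint intervals of mass $LK^{-3}$. Choose one of them uniformly, independently in each window. Let $h=\sigma_0^2$ on these *spikes*, and $h=0$ elsewhere. If $C_*$ is so large that $nL/K^3\le\frac1{10}\log n$, then
$$\Xi\le\big(1+CLK^{-2}n^{1/10}\big)^K\to1 .$$

Suppose that a step function $g$ has at most one split point in some window. Every piece of the window which meets the spike then has length of order $1/K$. Hence $|g-m|^2\lesssim K\|g-m\|^2$ on the spike, the norm being taken over the window. Over this window it follows that
$$\|g-m-h\|^2\ge\|h\|^2-CK\Big(\int h\,dF\Big)^2=(1-o(1))\,\sigma_0^4LK^{-3}.$$
So if $g$ has at most $K/2$ split points in $[0,x_0]$, its squared distance from $m+h$ is at least $(3/4-o(1))\sigma_0^4LK^{-2}$.

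A competitor can use $\lfloor K/4\rfloor$ equidistant split points and isolate $\lfloor K/3\rfloor$ spikes. Its distance from $m+h$ is at most
$$\Big(\sqrt{(2/3+o(1))\,\sigma_0^4L}+C\Big)K^{-1},$$
which is smaller when $L$ is large. Hence every minimizer has $t_{\lfloor K/2\rfloor}\le x_0$, whereas $\tau_{\lfloor K/2\rfloor}\to\Lambda^{-1}(1/2)$. Proposition 4 gives (iii). ∎

**Remark 6.** The alternatives in (ii) have the same design as $P$. The Lipschitz constant of $h$ is $O(K^{-2})$ in Step 1 and $O(\kappa)$ in Step 2. So for $k\to\infty$ the lower bound remains true if the design is known and (2) is required only for increasing regression functions whose slope is uniformly close to $m'$.

Also, $kw_{n,k}\asymp1$ exactly when $k\asymp n^{1/6}$. Thus the confidence intervals of neighbouring split points can be kept disjoint for $k\le n^{1/6-\varepsilon}$, but not for $k/n^{1/6}\to\infty$.

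Our last result shows that the set (3) is too large in the middle range of (5).

**Proposition 7.** *Assume (S), $k/n^{1/6}\to\infty$ and $k\le n^{1/3}$. Let $\tilde\theta$ be independent of the sample. There is $c>0$ such that, with probability tending to one, the set (3) contains a point with $\max_j|t_j-\tau_j|\ge c\,kn^{-1/3}$.*

*Proof.* Put $\mathbb G(g)=(P_n-P)[(Y-g)^2-(Y-m)^2]$. Then $S_n=\mathcal E+\mathbb G$, up to a term which does not depend on $g$. We have $\|g-m\|^2=\mathcal E(g)+O(K^{-2})$. Chebyshev's inequality therefore gives, at $\tilde\theta$,
$$\mathcal E+\mathbb G\ge-O_P\big(1/(K\sqrt n)\big).$$

Use (15) with $\varepsilon=1/4$ and $H=\gamma K^2n^{-1/3}\to\infty$, where $\gamma$ is small. Let $g_\omega$ be the step function of cell means for the partition $u_j=\varphi_\omega^{-1}(j)$. Its middle split point is displaced by order $H/K$, and $\mathcal E(g_\omega)\lesssim H^2/K^4$.

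On the middle half $M_i$ of the $i$-th block, $g_\omega$ is one of two functions $g^\pm$, according to $\omega_i$. Hence
$$\mathbb G(g_\omega)=\mathbb G_0+\mathbb G_1(\omega)+\sum_i\omega_iZ_i,\qquad Z_i=\tfrac12(P_n-P)\Big[\big((Y-g^+)^2-(Y-g^-)^2\big)\mathbf 1_{M_i}\Big].$$
Here $\mathbb G_0$ does not depend on $\omega$, and $\mathbb G_1(\omega)$ is the contribution from outside the $M_i$. All integrands are $O(1/K)$.

The partitions of $g^+$ and $g^-$ are offset by half a cell, and $\sigma^2\ge\sigma_0^2$. So $\mathbb EZ_i^2\asymp(nK^2B)^{-1}$. As $B\le n$, also $\mathbb EZ_i^4\lesssim(\mathbb EZ_i^2)^2$. Therefore
$$\mathbb E\sum_i|Z_i|\gtrsim\sqrt H/(K\sqrt n).$$
Changing one observation changes this sum by $O(1/(nK))$, so its standard deviation is $O(1/(K\sqrt n))$.

Choose $\omega_i=-\operatorname{sign}Z_i$. This choice depends only on the observations in the $M_i$. Conditioning on them shows that $\mathbb G_1(\omega)=O_P(1/(K\sqrt n))$, and $\mathbb G_0$ is of the same order. Since $H^2/K^4=\gamma^{3/2}\sqrt H/(K\sqrt n)$, we obtain
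$$\mathcal E(g_\omega)+\mathbb G(g_\omega)\le\frac{(C\gamma^{3/2}-c)\sqrt H+O_P(1)}{K\sqrt n}.$$
For small $\gamma$ this lies below the value at $\tilde\theta$ with probability tending to one. ∎

Proposition 7 applies to the sample-splitting region of [22] with any pilot. With $\tilde\theta=(\tau,\alpha)$ it also applies to every sublevel set of $S_n$ which covers the true parameter. When such regions cover it, their width exceeds $w_{n,k}$ by a factor of order at least $(k^6/n)^{1/21}$.

## Appendix A.

We prove three deterministic lemmas. Throughout, $f$ and $m$ are smooth with $f>0$ and $m'>0$. In Lemmas 8 and 10 the function $f$ need not integrate to one. There the constants depend only on $\inf f$, $\inf m'$ and bounds for a fixed number of derivatives, and in Lemma 10 also on $C_2$.

**Lemma 8.** *For $k\ge k_0$ the best approximation is unique, $\Delta_j^0=1+O(1/K)$, and (12) holds.*

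*Proof.* The cost of a cell $I$ is
$$\min_a\int_I(m-a)^2dF=\frac1{2F(I)}\iint_{I\times I}\big(m(x)-m(x')\big)^2\,dF(x)\,dF(x').$$
If $\Lambda(I)=(y,y']$, this equals $(y'-y)^3$ times a smooth, positive, symmetric function of $(y,y')$. On the diagonal that function is constant, equal to $c_P^3/12$. By symmetry its gradient vanishes there. So with a smooth function $\vartheta$,
$$E(u):=(K/c_P)^3\|g_t-m\|^2=\frac1{12}\sum_j\Delta_j^3+R(u),\qquad R(u)=K^{-2}\sum_j\Delta_j^5\,\vartheta\Big(\frac{u_{j-1}}K,\frac{u_j}K\Big),$$
and $E(u)\asymp\sum_j\Delta_j^3$.

A minimizer $u^0$ has $\sum_j(\Delta_j^0)^3\lesssim K$. Hence $\max_j\Delta^0_j\lesssim K^{1/3}$ and $|R(u^0)|\lesssim K^{-1/3}$. Comparison with $u_j=j$ gives
$$\sum_j(\Delta_j^0-1)^2(\Delta_j^0+2)=\sum_j(\Delta_j^0)^3-K\lesssim K^{-1/3}.$$
So $u^0$ is an interior critical point. Stationarity gives $(\Delta_j^0)^2-(\Delta^0_{j+1})^2=O(K^{-2})$, whence $\Delta_j^0=1+O(1/K)$.

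Now let $u$ be arbitrary. Put $v=u-u^0$ and $d_j=\Delta_j-\Delta_j^0$. We claim that
$$E(u)-E(u^0)\asymp\sum_j(1+\Delta_j)d_j^2 .$$
If $\sum_j\Delta_j^3>C_1K$ with $C_1$ large, both sides are of order $\sum_j\Delta_j^3$.

Otherwise consider the segment $u^0+sv$, $0\le s\le1$. Its spacings satisfy $\Delta_j^s\ge(1-s)/2$ and $\sum_j(\Delta_j^s)^3\lesssim K$. The second derivative of the cubic part is $\frac12\sum_j\Delta_j^sd_j^2$. Since $\max_jv_j^2\le K\sum_jd_j^2$, the second derivative of $R$ is in modulus at most a constant times
$$K^{-2}\sum_j(\Delta_j^s)^3d_j^2+K^{-4}\max_jv_j^2\sum_j(\Delta_j^s)^5\lesssim K^{-4/3}\sum_j(1+\Delta_j^s)d_j^2 .$$
Taylor's formula proves the claim, and with it uniqueness. Finally, $\mathcal E(g)=\mathcal E(g_t)+\|g-g_t\|^2$. ∎

**Lemma 9.** *Assume (S) and (8), and let $\lambda K^3$ be sufficiently small. Then $|g_\theta-m|\lesssim1/K$ for every $\theta\in A(Q)$.*

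*Proof.* For an interval $I$ and $a\in[0,1]$ put $e(I,a)=\int_I(m-a)^2dF$. Since $m'\asymp1$, we have $|I|\sup_I|m-a|^2\lesssim e(I,a)$.

The function $(y-a)^2-(y-m)^2$ is affine in $y$. On $I$ its coefficients have supremum and variation $O(\sup_I|m-a|)$. By (8) and integration by parts, its $Q$-integral over $\{X\in I\}$ is
$$e(I,a)+O\big(\sqrt{\lambda e(I,a)}+\lambda\big).$$
Let $e_Q(I)$ be the minimum of this integral over $a$, and let $e(I)=\min_ae(I,a)\asymp|I|^3$. Then
$$e_Q(I)=e(I)+O\big(\sqrt{\lambda|I|^3}+\lambda\big).$$
The partition of $\theta$ minimizes $\sum_je_Q(I_j)$.

Halving a cell with $|I|\ge1/K$ lowers this sum by at least $c|I|^3$. Some two adjacent cells have total length at most $3/K$, and merging them costs $O(K^{-3})$. So all cells have length $O(1/K)$.

Merging a cell of length at most $c'/K$ with a neighbour then costs $O\big((c'+\sqrt{\lambda K^3})K^{-3}\big)$. For small $c'$ this is less than the gain from halving the longest cell afterwards. Hence all cells have length of order $1/K$. By (8), their $Q$-means $a_j$ differ from their $P$-means by $O(\sqrt{\lambda K})=O(1/K)$. ∎

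**Lemma 10.** *Let $k\ge k_0$, and let $\varphi$ be piecewise linear with $\varphi(\tau_j)=j$. Let $\Pi_\delta$ be the projection onto the folded space built from $\varphi$, $H$ and $\delta$. There is $c_2>0$ with the following property. If a step function $g$ with partition $t$ satisfies $|g-m|\le C_2/K$ and $\mathcal E(g)\le c_2H^2/K^4$, then $\psi=(g^2-g_0^2,-2(g-g_0))$ satisfies*
$$\max_j|t_j-\tau_j|\lesssim H/K,\qquad\|\psi\|^2\lesssim(H\wedge1)/K^2,\qquad\|\psi-\Pi_\delta\psi\|^2\lesssim\delta/K^2 .$$

*Proof.* We use $v_j$ and $d_j$ from the proof of Lemma 8. By (12),
$$\max_j|v_j|\le\sum_j|d_j|\lesssim\sqrt{c_2}\,H,$$
which is the first assertion. As a function of $z=K\Lambda(x)$, the map $\varphi$ has derivative $1+O(1/K)$. Hence $p_j:=\varphi(t_j)-j=v_j(1+O(1/K))$. For small $c_2$ this gives
$$|p_j|\le H,\qquad\sum_j|p_j-p_{j-1}|\lesssim H .$$

Regard all functions as functions of $s=\varphi(x)\in[0,K]$, so that $dx\asymp ds/K$. The cells of $g$ have bounded length. The function $r=K(g-g_0)$ is bounded and has at most $2K$ jumps, all within distance $H$ of an integer. We claim that
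$$\int_0^K|r|\,ds\lesssim KH,\qquad\int_0^{K-1}|r(s+1)-r(s)|\,ds\lesssim H.\tag{18}$$

By (12) and the Cauchy–Schwarz inequality, $\int K|g-g_t|\,ds\lesssim H$. So in proving (18) we may take $g=g_t$. Let $s$ lie in the $j$-th cell of $g$ and the $i$-th cell of $g_0$. The set where $i\ne j$ has measure at most $\sum_j|p_j|\le KH$. Off this set $|r|\lesssim H$. This proves the first bound.

For the second, $s+1$ lies in the $(j+1)$-th cell of $g$, except for $s$ in a set of measure $O(\sum_j|p_j-p_{j-1}|)=O(H)$. Outside this set, $r(s+1)-r(s)$ is $K$ times the $j$-th jump of $g$ minus $K$ times the $i$-th jump of $g_0$. A cell mean is a smooth function of the endpoints of the cell. So $K$ times the $j$-th jump is a function of $(u_j/K,\Delta_j,\Delta_{j+1})$ with bounded derivatives. Using $\Delta_l^0=1+O(1/K)$ and $|u_j-u_i^0|\lesssim1$, we obtain
$$|r(s+1)-r(s)|\lesssim|d_j|+|d_{j+1}|+\frac{|v_j|+\mathbf 1_{\{i\ne j\}}}K .$$
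Integration proves (18).

The function $K(g^2-g_0^2)=r\,(g+g_0)$ satisfies (18) as well, because $g+g_0$ changes by $O(1/K)$ under a unit shift. This gives the bound for $\|\psi\|$.

Finally, average either component of $K\psi$ over each bin in each unit interval. A bin with a jump in its interior has length $\delta$, so the $L_1(ds)$-error is $O(K\delta)$. Then average over the indices in each block. By (18), the additional error is $O((b-1)H)=O(K\delta)$. The result depends only on block and bin. All functions involved are bounded, so the squared $L_2(ds)$-error is also $O(K\delta)$. Dividing by $K^3$ gives the last assertion. ∎
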